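\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{rem}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[Finite optimal control patterns]{Finite optimal control patterns: a chattering counterexample\\ and a bracket criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

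\begin{document}

\begin{abstract}
Della Rossa and Freddi proved that, for two commuting linear modes satisfying a sign condition, the integral of $|x|^2$ is minimized with at most one switch. We construct two stable $3\times3$ matrices that satisfy the sign condition and commute with their commutator, but for which every optimal control switches infinitely often in bounded time. This happens for an open set of initial states and all sufficiently long horizons.

We then determine how far commutativity can be relaxed when only finitely many arcs are required. Consider an analytic control-affine system with pointwise independent input fields and a polytope of controls. Allow all non-negative continuous subanalytic running costs independent of the control, and all closed subanalytic state constraints. Then every solvable finite-horizon problem has a piecewise analytic optimal control if and only if the Lie bracket of any two adjacent modes is everywhere parallel to their difference. In particular, such costs and constraints never force chattering for commuting linear modes, whatever their number.
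\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out for which state equations the optimal controls can be taken to consist of finitely many regular pieces. The question comes from the work of Della Rossa and Freddi~\cite{DF}, continued in~\cite{DFA}. There a pattern with finitely many pieces, shared by the optimal controls on the horizons $[0,T]$, is transferred to the infinite horizon by $\Gamma$-convergence. The finite-horizon pattern is an input of that theory. For the switching problem
\begin{equation}\label{eq:sw}
\min\ \frac12\int_0^T|x|^2\,dt,\qquad x'=uA_1x+(1-u)A_2x,\quad x(0)=x_0\ne0,\quad u(t)\in[0,1],
\end{equation}
it is supplied by \cite[Theorem 8.2]{DF}. Let $\cS(A)$ denote the symmetric part of $A$. Suppose that $A_1$ and $A_2$ commute and that
\begin{equation}\label{eq:sign}
x\neq0,\quad x^\top\cS(A_1-A_2)x=0\quad\Longrightarrow\quad x^\top\cS(A_1-A_2)A_ix>0\quad(i=1,2),
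\end{equation}
or that the same holds with the last inequality reversed. Then for every $T\in(0,\infty]$ there is a bang-bang optimal control with at most one switch.

In the theory of switched systems, the usual first step beyond commutativity is to assume that $A_1$ and $A_2$ commute with $[A_1,A_2]$. Under this assumption every reachable state is still reachable with a bounded number of switches (see~\cite{Gur} and the survey~\cite{Lib}). Our first result shows that this step is already impossible for~\eqref{eq:sw}. We give an explicit stable pair of this kind in dimension three, satisfying~\eqref{eq:sign}, whose optimal controls \emph{chatter}, that is, switch infinitely often in bounded time. They do so for an open set of initial states and all large $T\le\infty$.

It is then natural to ask what commutativity gives by itself, and whether anything weaker gives the same. We answer this for analytic systems
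\[
x'=f_u(x):=a(x)+b(x)u,\qquad u\in U,
\]
where $b(x)$ is injective and $U$ is a polytope. The running costs $\ell(t,x)\ge0$ are continuous and subanalytic, and the state constraints are closed and subanalytic. The dividing line is the following \emph{edge condition}: $[f_v,f_w]$ is everywhere parallel to $f_v-f_w$ whenever $v$ and $w$ are adjacent vertices of $U$. For \emph{every} system that violates it, we construct a cost on a short horizon for which no optimal control is piecewise continuous. For every system that satisfies it, any optimal control of finite cost can be replaced by one with finitely many analytic pieces on each bounded interval. The number of pieces may grow with the interval.

Chattering was discovered by Fuller~\cite{Ful}, and its persistence for extremals was studied in~\cite{Kup,ZB}. It has been found for nilpotent switched systems of higher step~\cite{Mar} and for polyhedral Finsler metrics~\cite{LZ}. The example closest to ours is the three-level bilinear system of~\cite{RBSS}, which has a prescribed target and a degenerate quadratic cost. Our constructions also use Fuller's mechanism, together with the classical obstruction to a regular junction with a singular arc of order two~\cite{MP}. What is new is that the mechanism is realized under the restrictions \eqref{eq:sw}--\eqref{eq:sign}, and inside an arbitrary system violating the edge condition.

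On the positive side, the closest results we know are those of Sussmann~\cite{Sus} and Pullan~\cite{Pul}. The first concerns analytic single-input time-optimal problems in the plane, which corresponds here to two commuting modes without state constraints. The second gives piecewise analytic solutions of separated continuous linear programs, where the cost and the constraints are linear. As far as we know, our finiteness theorem is new already for $x'=u$ in arbitrary dimension with a polynomial cost. Its proof does not use the maximum principle and needs no convexity of the cost and no non-degeneracy assumption. Trajectories are turned into coordinatewise monotone paths, and the running cost along an optimal path is compared with a family of barriers. The barriers are built from points of least slope on level sets, an idea borrowed from Kurdyka's work on gradient flows~\cite{Kur}.

Section~\ref{sec:main} fixes the assumptions and states the main results. Section~\ref{sec:paths} proves the finiteness theorem for monotone paths, and Section~\ref{sec:suff} transfers it to control systems. Section~\ref{sec:nec} contains the general construction of chattering. Section~\ref{sec:appl} treats switched linear systems, including the three-dimensional example, as well as epidemic models and shortest paths. The facts about subanalytic sets that we use are listed in Appendix~\ref{app}.

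\medskip
\noindent\textbf{Notation:} We set $\R^k_+=[0,\infty)^k$ and $\tau(z)=\sum_iz_i$, and write $z'\le z$ if $z_i'\le z_i$ for all $i$. A vector field $f$ acts on functions by $f\phi=d\phi\cdot f$, and $[f,g]\phi=f(g\phi)-g(f\phi)$. For matrices, $[A,B]=AB-BA$. Analytic means real analytic. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Standing assumptions and main results}\label{sec:main}

We begin with the example. Set $K=10^4$ and
\begin{equation}\label{eq:matrices}
M_1=\begin{pmatrix}-\frac12&0&0\\1&-\frac12&0\\0&1&-\frac12\end{pmatrix},\qquad
M_2=\begin{pmatrix}-\frac32&0&0\\-1&-\frac32&0\\0&1&-\frac32\end{pmatrix},\qquad
G=\begin{pmatrix}6&-2&-2\\-2&1&2\\-2&2&K\end{pmatrix}.
\end{equation}
The leading minors of $G$ are $6$, $2$ and $2K-12$, so $G$ is positive definite.

\begin{theorem}[chattering with a central commutator]\label{thm:example}
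The matrices $A_i=G^{1/2}M_iG^{-1/2}$, $i=1,2$, are Hurwitz and commute with $[A_1,A_2]$, and $\cS(A_1-A_2)$ is positive definite. There exist $T_0\ge1$ and a non-empty open set $O\subset\R^3$ with the following property. For all $x_0\in O$ and $T\in[T_0,\infty]$, problem~\eqref{eq:sw} has optimal controls, and for each of them there is $t_*\in(0,\frac14]$ such that
\begin{enumerate}
\item on $[0,t_*)$ the control is bang-bang, with infinitely many switching times, which accumulate only at $t_*$;
\item on $(t_*,\frac34)$ the control equals $\frac12$.
\end{enumerate}
\end{theorem}

\begin{rem}
Since $\cS(A_1-A_2)$ is definite, both~\eqref{eq:sign} and its reversed form hold vacuously. The mode $A_2$ gives a smaller derivative of $|x|^2$ than $A_1$ at every non-zero state, and for a commuting pair with this property the optimal control would be $u\equiv0$.

A non-vacuous version is given by the $4\times4$ matrices $\operatorname{diag}(A_1,-r-1)$ and $\operatorname{diag}(A_2,-r)$, with initial states in $O\times\{0\}$. With $S=\cS(A_1-A_2)$, the cone in~\eqref{eq:sign} becomes $x_4^2=x^\top Sx$, $x\in\R^3$. On this cone the two quadratic forms are at least $x^\top SA_ix+r\,x^\top Sx$, which is positive for large $r$.
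\end{rem}

We now turn to general systems. For $T\in(0,\infty]$ we consider the problem
\begin{equation}\label{eq:P}
\min\int_0^T\ell(t,x(t))\,dt,\qquad x'=f_u(x)=a(x)+b(x)u,\quad x(0)=x_0,\quad u(t)\in U,\quad x(t)\in X,
\end{equation}
over measurable controls, under the following assumptions.
\begin{itemize}
\item[(H1)] The set $\Omega\subset\R^n$ is open, the maps $a:\Omega\to\R^n$ and $b:\Omega\to\R^{n\times m}$ are analytic, and $b(x)$ has rank $m\ge1$ for every $x$. The set $U\subset\R^m$ is a compact convex polytope with non-empty interior.
\item[(H2)] The set $X$ is closed and subanalytic in $\Omega$. The function $\ell:\R\times\Omega\to[0,\infty)$ is continuous and subanalytic.
\end{itemize}
For instance, (H2) holds if $\ell\ge0$ is analytic and $X$ is defined by finitely many non-strict analytic inequalities. A pair $(u,x)$ satisfying the constraints in~\eqref{eq:P} is called \emph{admissible}.

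\begin{definition}[finite pattern]
A control has a \emph{finite pattern} if every compact subinterval of the horizon splits into finitely many intervals, in the interior of each of which the control agrees a.e.\ with an analytic function having limits at both endpoints.
\end{definition}

\begin{definition}[edge condition]
A system as in {\rm(H1)} satisfies the \emph{edge condition} if, for every edge $[v,w]$ of $U$,
\begin{equation}\label{eq:E}\tag{E}
[f_v,f_w](x)\in\R\,\big(f_v(x)-f_w(x)\big)\qquad\text{for all }x\in\Omega.
\end{equation}
\end{definition}

The condition holds when the fields $f_u$ commute. It also holds for decoupled scalar equations $x_i'=a_i(x_i)+b_i(x_i)u_i$, with $b_i\neq0$, when $U$ is a box.

\begin{theorem}[forced chattering]\label{thm:nec}
Assume {\rm(H1)}, let $X=\Omega$, and suppose that \eqref{eq:E} fails. For every sufficiently small $T>0$ there exist a cost $\ell$ satisfying {\rm(H2)} and a non-empty open set $O\subset\Omega$ with the following property. For every $x_0\in O$, problem~\eqref{eq:P} has optimal controls, and each of them fails to have an essential left limit at some $t_*\in(0,T)$. Moreover, the restriction of $\ell$ to $[0,T]\times W$ is analytic, where $W$ is a ball containing all trajectories that start in $O$.
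\end{theorem}

We call an admissible pair \emph{arcwise optimal} if, on each compact subinterval of the horizon, it minimizes the cost among admissible arcs with the same endpoints. Every optimal pair of finite cost has this property. For $T<\infty$, this remains true if terminal costs or terminal constraints are added.

\begin{theorem}[finite patterns]\label{thm:suff}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{eq:E}, and let $T\in(0,\infty]$. For every arcwise optimal pair $(u,x)$ there is an admissible pair $(\wt u,\wt x)$ such that $\wt u$ has a finite pattern,
\[
\ell(t,\wt x(t))=\ell(t,x(t))\qquad\text{for all }t,
\]
and $\wt x(T)=x(T)$ if $T<\infty$. In particular, if \eqref{eq:P} has an optimal control of finite cost, then it has one with a finite pattern.
\end{theorem}

The last two theorems together give the following characterization.

\begin{cor}[exact criterion]
Assume {\rm(H1)}. Then \eqref{eq:E} holds if and only if every finite-horizon problem~\eqref{eq:P} that satisfies {\rm(H2)} and has an optimal control has one with a finite pattern.
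\end{cor}

For switched linear systems, no rank assumption is needed in the positive direction.

\begin{cor}[switched linear systems]\label{cor:lin}
Let $\cP$ be the convex hull of finitely many real $n\times n$ matrices, and consider the system $x'=A(t)x$ with control $A(t)\in\cP$.
\begin{enumerate}
\item Suppose that $[A,B]\in\R(A-B)$ for all adjacent vertices $A,B$ of $\cP$, as is the case for commuting matrices. Then the conclusion of Theorem~\ref{thm:suff} holds for every $x_0$ and all $\ell$, $X$ satisfying {\rm(H2)} with $\Omega=\R^n$.
\item Otherwise, the conclusion of Theorem~\ref{thm:nec} holds for the matrix equation $\Phi'=A(t)\Phi$ on $GL_n(\R)$, that is, for $n$ copies of the system driven by the same control.
\end{enumerate}
\end{cor}

\section{Minimizing monotone paths}\label{sec:paths}

In this section \emph{definable} means globally subanalytic, and (O1)--(O4) refer to Appendix~\ref{app}.

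A \emph{monotone path} is a map $z:[t_1,t_2]\to\R^k$ with non-decreasing coordinates such that $\tau(z(t))=t$; we allow $t_1=t_2$. Such a path is $1$-Lipschitz for the norm $\sum_i|z_i|$. Given $Z\subset\R^k$ and a continuous $L:Z\to\R$, a monotone path in $Z$ is \emph{minimizing} if it minimizes $\int L(z(t))\,dt$ among the monotone paths in $Z$ with the same endpoints. Its restrictions are then minimizing too.

\begin{theorem}\label{thm:paths}
Let $Z\subset\R^k$ be compact and definable, let $L:Z\to\R$ be continuous and definable, and let $z$ be a minimizing monotone path in $Z$. Then there is a definable monotone path $\wt z$ in $Z$ with the same endpoints and with $L\circ\wt z=L\circ z$.
\end{theorem}

\subsection{Paths in definable sets}
A point $z$ of a set $Y\subset\R^k$ is a \emph{dead end} of $Y$ if it is isolated in $\{z'\in Y:z'\le z\}$.

\begin{lemma}[dead ends]\label{lem:dead}
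Let $Y\subset\R^k$ be compact and definable.
\begin{enumerate}
\item Every point of $Y$ is the final point of a monotone path in $Y$ that starts at a dead end of $Y$.
\item If $Y\subset\R^k_+$, then some neighborhood of $0$ contains no non-zero dead end of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the Arzel\`a--Ascoli theorem, among the monotone paths in $Y$ with the given final point there is one with least initial time. Let $z^0$ be its initial point. If $z^0$ were not a dead end, (O2) would give a definable curve in $\{z\in Y:z\le z^0,\ z\ne z^0\}$ tending to $z^0$. By (O1), its part near $z^0$, parametrized by $\tau$, is a monotone path. It would prolong the chosen path, a contradiction.

(2) Otherwise (O2) gives a definable curve of non-zero dead ends issuing from $0$. By (O1) its coordinates are non-decreasing near $0$. Hence its points are not dead ends, a contradiction.
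\end{proof}

\begin{lemma}[definable replacement]\label{lem:repl}
If two points of a compact definable set $Y$ are joined by a monotone path in $Y$, then they are joined by a definable monotone path in $Y$.
\end{lemma}

\begin{proof}
Let $(\mathrm S_d)$ be this statement for $\dim Y\le d$. Consider also the local statement
\begin{itemize}
\item[$(\mathrm P_d)$] if $Y\subset\R^k_+$ is compact and definable and $\dim Y\le d$, then $0$ is joined to every sufficiently small $z\in Y$ by a definable monotone path in $Y$.
\end{itemize}
Then $(\mathrm P_d)$ implies $(\mathrm S_d)$. Indeed, given a monotone path $z$ in $Y$ and a time $t$, apply $(\mathrm P_d)$ to $(Y-z(t))\cap\R^k_+$ and to $(z(t)-Y)\cap\R^k_+$. This joins $z(t)$ and $z(t')$ definably for all $t'$ near $t$, on either side. By compactness of the time interval, finitely many such connections join the endpoints.

Statement $(\mathrm P_1)$ holds because, near $0$, the set $Y\setminus\{0\}$ is a finite union of definable curves issuing from $0$, and these are monotone by (O1). Let $d\ge2$, assume $(\mathrm P_{d-1})$, and let $\dim Y=d$. Put
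\[
Y_i=\big\{z\in Y:\ z_i>0\text{ and $z$ is not a dead end of }\{z'\in Y:z_i'=z_i\}\big\}.
\]
By (O3), decompose $Y$ into cells compatible with the sets $Y_i$ and the coordinate hyperplanes.

We claim that each $d$-cell $\Gamma$ with $0\in\overline\Gamma$ lies in some $Y_i$. Let $I$ be the set of coordinates that are positive on $\Gamma$; the others vanish on $\Gamma$. By (O1) and (O2), $\Gamma$ contains a curve along which all coordinates in $I$ strictly increase. Let $z$ be an inner point of this curve. The function $z'\mapsto\max_{i\in I}(z_i'-z_i)$ takes both signs in every neighborhood of $z$ in $\Gamma$. Since $d\ge2$, the point $z$ has arbitrarily small connected punctured neighborhoods in $\Gamma$. Hence this function vanishes at a sequence of points $z'\ne z$ tending to $z$. Along a subsequence, $z'\le z$ and $z'_i=z_i$ for a fixed $i\in I$. Thus $z\in Y_i$, and so $\Gamma\subset Y_i$.

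Let $Y'$ be the closure of the union of the cells of dimension less than $d$ and of the sets $\overline\Gamma\setminus\Gamma$, where $\Gamma$ runs over the $d$-cells. By (O4), $\dim Y'<d$. Near a point of $Y\setminus Y'$, the set $Y$ coincides with a single $d$-cell.

Small points of $Y'$ are covered by $(\mathrm P_{d-1})$. A small point $z\in Y\setminus Y'$ lies in a $d$-cell $\Gamma$ with $0\in\overline\Gamma$, so $\Gamma\subset Y_i$ for some $i$. Since $z_i$ is positive and small, (O4) shows that $\Sigma=\{z'\in\overline\Gamma:z'_i=z_i\}$ has dimension less than $d$. By Lemma~\ref{lem:dead}(1) and $(\mathrm S_{d-1})$, a definable monotone path in $\Sigma$ joins a dead end $z^0$ of $\Sigma$ to $z$. By the definition of $Y_i$, no point of $\Sigma\setminus Y'$ is a dead end of $\Sigma$. Hence $z^0\in Y'$. As $z^0\le z$ is small, $(\mathrm P_{d-1})$ joins $0$ to $z^0$, which proves $(\mathrm P_d)$.
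\end{proof}

\begin{lemma}[monotone approximation]\label{lem:wing}
Let $E\subset\R^k_+$ be definable. Let $\gamma$ be a definable monotone path in $\overline E$, on a non-degenerate interval, each of whose coordinates is identically zero or strictly increasing. Then, on some non-degenerate subinterval, $\gamma$ is a pointwise limit of definable $C^1$ curves in $E$ along which all coordinates are non-decreasing and $\tau$ is strictly increasing.
\end{lemma}

\begin{proof}
By (O2) there is a definable map $\omega(t,\eps)\in E$ with $|\omega(t,\eps)-\gamma(t)|<\eps$. We repeatedly use (O3) to pass to a smaller box $J\times(0,\eps_0)$. Thus we may assume that $\omega$ is $C^1$ and that all $\omega_i$ and $\partial_\eps\omega_i$ have constant signs.

Let $I'$ be the set of $i$ with $\gamma_i\equiv0$ and $\omega_i>0$. For $i\in I'$ we have $\omega_i\to0$ as $\eps\to0$, so $\partial_\eps\omega_i>0$. If $I'\ne\varnothing$, we may assume that a fixed $j\in I'$ minimizes $\partial_t\omega_i/\partial_\eps\omega_i$ over $I'$ at every point of the box. For $t$ in a compact subinterval and small $\eta>0$, the equation $\omega_j(t,\eps)=\eta$ has a unique solution $\eps(t,\eta)$. It is definable and $C^1$, and it tends to $0$ with $\eta$. Moreover,
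\[
\frac{\partial}{\partial t}\,\omega_i(t,\eps(t,\eta))=\partial_\eps\omega_i\Big(\frac{\partial_t\omega_i}{\partial_\eps\omega_i}-\frac{\partial_t\omega_j}{\partial_\eps\omega_j}\Big)\ge0\qquad(i\in I').
\]
Taking $\eta$ as the new second parameter, we may therefore assume that $\partial_t\omega_i\ge0$ whenever $\gamma_i\equiv0$. Finally, shrink the box so that all $\partial_t\omega_i$ have constant signs. If $\gamma_i$ is strictly increasing, pointwise convergence forces $\partial_t\omega_i>0$.
\end{proof}

\subsection{Barriers for the running cost}
The next proposition is the main step.

\begin{prop}\label{prop:germ}
In the setting of Theorem~\ref{thm:paths}, suppose that $Z\subset\R^k_+$ and that $z$ is a non-constant minimizing path with $z(0)=0$. Then $\lambda:=L\circ z$ is definable on some interval $[0,\eps]$, $\eps>0$.
\end{prop}

\begin{proof}
\emph{Step 1: comparison with barriers.} Let $t_0>0$ belong to the domain of $z$. Call a continuous definable function $\varphi:[0,t_0]\to\R$ a \emph{barrier} if the compact set
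\[
Z_\varphi=\{q\in Z:\ \tau(q)\le t_0,\ L(q)\le\varphi(\tau(q))\}
\]
has no non-zero dead end. For a barrier put $\Delta_\varphi(t)=\int_0^t(\lambda-\varphi)$.

If $\lambda(t)\le\varphi(t)$, then Lemma~\ref{lem:dead}(1) joins $0$ to $z(t)$ by a monotone path in $Z_\varphi$. Minimality of $z$ then gives $\Delta_\varphi(t)\le0$. In other words, $\Delta_\varphi'>0$ wherever $\Delta_\varphi>0$. Consequently
\begin{equation}\label{eq:comp}
\Delta_\varphi(t_1)>0\quad\Longrightarrow\quad\lambda>\varphi\ \text{ on }[t_1,t_0].
\end{equation}

\emph{Step 2: reduction to the plane.} For $q\in Z$ define the slope
\[
D(q)=\limsup_{\substack{q'\to q,\ q'\in Z\\ q'\le q,\ q'\ne q}}\frac{L(q)-L(q')}{\tau(q)-\tau(q')}\in[-\infty,\infty],
\]
with $D=-\infty$ at dead ends. Let $D_*\le D$ be its lower semicontinuous envelope on $Z$. Put $\pi=(\tau,L):Z\to\R^2$. For $(t,r)\in\pi(Z)$, let $\underline D(t,r)$ be the minimum of $D_*$ on the compact fiber $\pi^{-1}(t,r)$. By (O2) there is a definable map $\zeta:\pi(Z)\to Z$ with
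\[
\pi(\zeta(t,r))=(t,r),\qquad D_*(\zeta(t,r))=\underline D(t,r).
\]
In particular, $0\le\zeta_i(t,r)\le t$.

By (O3) and the compactness of $\pi(Z)$, there are $\delta>0$ and continuous definable functions $\varphi_0<\dots<\varphi_N$ on $(0,\delta]$ with the following properties. The part of $\pi(Z)$ over $(0,\delta]$ consists of their graphs and of some of the bands
\[
B_j=\{(t,r):\ 0<t\le\delta,\ \varphi_{j-1}(t)<r<\varphi_j(t)\}.
\]
On each band contained in $\pi(Z)$, the map $\zeta$ is $C^1$ and $\underline D$ is continuous with values in $[-\infty,\infty]$. On such a band, all the functions $\zeta_i$, $\partial_t\zeta_i$, $\partial_r\zeta_i$ and all the Jacobians $\partial(\zeta_i,\zeta_{i'})/\partial(t,r)$ have constant signs.

We shall decrease $\delta$ finitely many times. Each $\varphi_j$ extends continuously by $\varphi_j(0)=L(0)$. By Lemma~\ref{lem:dead}(2) we may assume that all $\varphi_j$ are barriers on $[0,\delta]$, and that $Z$ has no dead end with $0<\tau\le\delta$.

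\emph{Step 3: a lower bound for the slope.} Fix a band $B=B_j\subset\pi(Z)$. Let $I$ be the set of $i$ with $\zeta_i>0$ on $B$, and split it into $I_-$, $I_0$, $I_+$ according to the sign of $\partial_r\zeta_i$. Since $\zeta$ is injective and $\sum_i\zeta_i=t$, both $I_-$ and $I_+$ are non-empty. For $i\in I_-\cup I_+$, let $\mu_i=-\partial_t\zeta_i/\partial_r\zeta_i$ be the slope of the level curves of $\zeta_i$. All $\zeta_i$ with $i\in I$ have positive derivative in the direction $(1,\nu)$ exactly when
\begin{equation}\label{eq:cone}
\max_{i\in I_+}\mu_i<\nu<\min_{i\in I_-}\mu_i\qquad\text{and}\qquad\partial_t\zeta_i>0\quad(i\in I_0).
\end{equation}
Along the curve $r=\frac12(\varphi_{j-1}+\varphi_j)(t)$ these functions are positive and tend to $0$ with $t$. By (O1) they have positive derivatives for small $t$. So \eqref{eq:cone} has a solution $\nu$ at one point of $B$ and, the signs being constant, at every point of $B$. For the same reason, a single index $i_0\in I_-$ realizes $\mu:=\min_{I_-}\mu_i$ throughout $B$. We claim that
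\begin{equation}\label{eq:slope}
D(q)\ge\mu(\pi(q))\qquad\text{whenever }\pi(q)\in B.
\end{equation}
It suffices to show that $\underline D\ge\mu$ on $B$. If this fails at $(\bar t,\bar r)$, choose real numbers $\nu'$ and $\nu$ such that $\underline D(\bar t,\bar r)<\nu'<\nu$ and $\nu$ satisfies \eqref{eq:cone} at that point. For $t$ near $\bar t$, the curve
\[
\gamma(t)=\zeta\big(t,\bar r+\nu(t-\bar t)\big)
\]
is a monotone path whose coordinates are zero or strictly increasing. Along it $D_*<\nu'$, so it lies in the closure of $E=\{D<\nu'\}$. Apply Lemma~\ref{lem:wing}. On each approximating curve, $L$ is a continuous, piecewise $C^1$ function of $\tau$ with derivative at most $D<\nu'$. In the limit, the difference quotients of $L\circ\gamma$ on a subinterval are at most $\nu'$. But they equal $\nu$. This proves~\eqref{eq:slope}.

\emph{Step 4: barriers inside a band.} We show that, for $\delta$ small enough and every $(t_0,r_0)\in B$, there is a barrier $\varphi$ on $[0,t_0]$ such that
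\begin{equation}\label{eq:barrier}
\varphi(t_0)=r_0\qquad\text{and}\qquad\varphi=\varphi_{j-1}\ \text{ near }0.
\end{equation}
Set $\psi(t,r)=\zeta_{i_0}(t,r)/\sqrt t$ on $B$. Then $0<\psi\le\sqrt t$ and $\partial_r\psi<0$. The definable function $\psi^+(t)=\lim_{r\uparrow\varphi_j(t)}\psi(t,r)$ is non-negative and tends to $0$ with $t$. By (O1) we may assume that it is non-decreasing on $(0,\delta]$.

Now let $(t_0,r_0)\in B$ and $\psi_0=\psi(t_0,r_0)$. For $0<t\le t_0$ we have $\psi^+(t)\le\psi^+(t_0)<\psi_0$. Define $\varphi(t)$ as the unique solution $r$ of $\psi(t,r)=\psi_0$ if there is one, and as $\varphi_{j-1}(t)$ otherwise. Then $\varphi_{j-1}\le\varphi<\varphi_j$ on $(0,t_0]$, and $\varphi(t)-r$ has the sign of $\psi(t,r)-\psi_0$ for $(t,r)\in B$, $t\le t_0$. Hence $\varphi$ is continuous. It satisfies~\eqref{eq:barrier} because $\psi\le\sqrt t$. Where $\varphi>\varphi_{j-1}$, differentiating $\zeta_{i_0}(t,\varphi(t))=\psi_0\sqrt t$ gives
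\[
(\varphi'-\mu)\,\partial_r\zeta_{i_0}=\frac{\psi_0}{2\sqrt t}>0,\qquad\text{so}\qquad\varphi'(t)<\mu(t,\varphi(t)).
\]
To see that $\varphi$ is a barrier, take $q\in Z_\varphi$ with $t=\tau(q)>0$.
\begin{itemize}
\item If $L(q)\le\varphi_{j-1}(t)$, then $q$ is not a dead end of $Z_{\varphi_{j-1}}$, and hence not one of $Z_\varphi$.
\item If $L(q)<\varphi(t)$, the same conclusion follows by continuity, since $q$ is not a dead end of $Z$.
\item If $L(q)=\varphi(t)>\varphi_{j-1}(t)$, then $D(q)>\varphi'(t)$ by~\eqref{eq:slope}. So $Z$ contains points $q'\le q$, $q'\ne q$, arbitrarily close to $q$, with $L(q')<\varphi(\tau(q'))$.
\end{itemize}

\emph{Step 5: conclusion.} Fix $\delta$ so that Step 4 applies to all bands contained in $\pi(Z)$. Since $\lambda\le\varphi_N$, there is a least $j$ such that $\Delta_{\varphi_j}\le0$ in a neighborhood of $0$. We claim that $\lambda\ge\varphi_j$ on $(0,\delta]$. This is clear if $j=0$.

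If $j\ge1$, then $\Delta_{\varphi_{j-1}}$ is positive at arbitrarily small times, so \eqref{eq:comp} gives $\lambda>\varphi_{j-1}$ on $(0,\delta]$. Suppose that $\lambda(t_0)<\varphi_j(t_0)$ for some $t_0\in(0,\delta]$. Then $(t_0,\lambda(t_0))\in B_j\subset\pi(Z)$, and Step 4 provides a barrier $\varphi$ through this point. For small $t>0$ we have $\varphi=\varphi_{j-1}<\lambda$, so $\Delta_\varphi>0$ there. Now \eqref{eq:comp} yields $\lambda(t_0)>\varphi(t_0)=\lambda(t_0)$, a contradiction.

Thus $\lambda\ge\varphi_j$ and $\Delta_{\varphi_j}\le0$ near $0$. By continuity, $\lambda=\varphi_j$ near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $[t_1,t_2]$ be the domain of $z$ and let $\lambda=L\circ z$. For each $t$, apply Proposition~\ref{prop:germ} to the paths $\theta\mapsto z(t+\theta)-z(t)$ and $\theta\mapsto z(t)-z(t-\theta)$. They are minimizing in $(Z-z(t))\cap\R^k_+$ and $(z(t)-Z)\cap\R^k_+$, for the transported costs. It follows that $\lambda$ is definable near every $t$, and hence on $[t_1,t_2]$ by compactness. Therefore
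\[
Y=\{q\in Z:\ t_1\le\tau(q)\le t_2,\ L(q)=\lambda(\tau(q))\}
\]
is a compact definable set containing the path $z$. Lemma~\ref{lem:repl} gives the required path $\wt z$ in $Y$.
\end{proof}

\section{State equations satisfying the edge condition}\label{sec:suff}

The edge condition provides local functions whose monotonicity is equivalent to the control constraint.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Consider the fields $F_v=(1,f_v)$ on $\R\times\Omega$, for $v\in\R^m$. For a face $U'$ of $U$, including $U$ itself, let $\cD_{U'}$ be the distribution spanned by the $F_v$ with $v\in U'$. By (H1) it has constant rank $\dim U'+1$. If $v$ and $w$ are vertices of $U'$, then $w-v=\sum_jc_j(v_j-v)$, where the $v_j$ are the neighbors of $v$ in $U'$. Hence, by~\eqref{eq:E},
\[
[F_v,F_w]=\sum_jc_j[F_v,F_{v_j}]\in\cD_{U'}.
\]
So all these distributions are involutive.

Write $U=\{h_1\ge0,\dots,h_N\ge0\}$, where the affine functions $h_i$ define the facets $U_i$. Fix a time $t_0$. By the analytic Frobenius theorem, the graph of $x$ near $t_0$ lies in an analytic integral manifold $\cM$ of $\cD_U$. After shrinking $\cM$, there are analytic functions $z_i$ on $\cM$ with $\ker dz_i=\cD_{U_i}$. Changing their signs if necessary, we have
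\begin{equation}\label{eq:dz}
dz_i(F_v)=\omega_i\,h_i(v)\qquad(v\in\R^m,\ i=1,\dots,N),
\end{equation}
with positive functions $\omega_i$ on $\cM$. Multiply the $z_i$ by a small positive constant, so that $z_0:=t-\sum_{i\ge1}z_i$ satisfies $dz_0(F_v)>0$ for all $v\in U$ near $(t_0,x(t_0))$.

The map $\Psi=(z_0,\dots,z_N)$ is an immersion. Indeed, a vector in the kernel of $d\Psi$ is annihilated by $dt$, so it has the form $(0,bv)$. By~\eqref{eq:dz} the linear parts of all $h_i$ vanish at $v$, and $v=0$ because $U$ is bounded. Let $\cK\subset\cM$ be a small closed coordinate ball about $(t_0,x(t_0))$, on which $\Psi$ is an embedding. Put
\[
Z=\Psi\big(\cK\cap(\R\times X)\big),\qquad L=\ell\circ\Psi^{-1}.
\]
By (H2), the set $Z$ is compact and definable, and $L$ is continuous and definable.

A Lipschitz curve $t\mapsto(t,\xi(t))$ in $\cK$ has velocity $F_{v(t)}$, where
\begin{equation}\label{eq:v}
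v=\big(b(\xi)^\top b(\xi)\big)^{-1}b(\xi)^\top\big(\xi'-a(\xi)\big).
\end{equation}
By~\eqref{eq:dz} and the choice of $z_0$, we have $v(t)\in U$ a.e.\ if and only if all the $z_i$ are non-decreasing along the curve. Thus $\Psi$ identifies the admissible arcs whose graphs lie in $\cK$ with the monotone paths in $Z$, and it preserves the running cost.

On every sufficiently short compact interval near $t_0$, the trajectory $x$ therefore corresponds to a minimizing path. Theorem~\ref{thm:paths} replaces it by a definable admissible arc with the same endpoints and the same running cost. The control of this arc is bounded and, by~\eqref{eq:v}, definable. By (O1) it has a finite pattern. Finally, choose a locally finite partition of the horizon into such intervals and concatenate the replacements.
\end{proof}

The next two examples show that two restrictions in Theorem~\ref{thm:suff} cannot be removed.

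\begin{example}[costs depending on the control]
Let $U=[-1,1]^2$, $x_0=(0,1)$, $T\ge\frac12$ and
\[
x_1'=-u_1+2u_2,\qquad x_2'=-2u_1-u_2,\qquad\ell(x,u)=|x_1|+|x_2|-u_1x_1-u_2x_2\ge0.
\]
The fields are constant, so they commute. The cost vanishes exactly when $u_i=\sgn x_i$ a.e.\ on $\{x_i\ne0\}$. This is a classical relay system (cf.~\cite{Fil}). Its trajectory crosses the axes transversally at $(\frac13,0)$, $(0,-\frac19)$, $(-\frac1{27},0),\dots$, reaches the origin at time $\frac12$, and can stay there. Hence every optimal control chatters.
\end{example}

\begin{example}[unbounded number of pieces]
Let $x'=u\in[-1,1]$, $x_0=0$, $T=\infty$ and $\ell=e^{-t}|t+x\cos t|$. Since $|x(t)|\le t$, the cost equals $1+\frac12\int_0^\infty e^{-t}(\cos t-\sin t)u(t)\,dt$. The unique optimal control is $\sgn(\sin t-\cos t)$, which has infinitely many pieces on $[0,\infty)$.
\end{example}

\section{State equations violating the edge condition}\label{sec:nec}

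Both constructions of chattering use the gauge $\rho(y,s)=\max\{|y|^{1/2},|s|\}$ on $\R^2$ and the following elementary fact.

\begin{lemma}[steering]\label{lem:steer}
Let $(y_0,s_0)\in\R^2$ and $\rho_0=\rho(y_0,s_0)$. There is $\eta\in W^{2,\infty}(0,\infty)$ with $(\eta,\eta')(0)=(y_0,s_0)$ such that $|\eta''|\le\frac12$, $\rho(\eta,\eta')\le5\rho_0$, and $\eta=0$ on $[10\rho_0,\infty)$.
\end{lemma}

\begin{proof}
The case $\rho_0=0$ is trivial. By the scaling $\eta\mapsto\rho_0^2\,\eta(\cdot/\rho_0)$ we may assume $\rho_0=1$. The cubic on $[0,10]$ with the given initial data and zero final data satisfies $|\eta''|\le\frac6{100}+\frac4{10}<\frac12$. Extend it by zero. Integrating backwards from $10$ gives $|\eta'|\le5$ and $|\eta|\le25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: the cost.} Suppose that \eqref{eq:E} fails at $\bar x$ for the edge $\{\bar u+we:|w|\le1\}$. Put $f=f_{\bar u}$ and $g=be$. Then $g(\bar x)$ and $[f,g](\bar x)$ are linearly independent. By the flow-box theorem, every covector annihilating $g(\bar x)$ is the differential at $\bar x$ of a local analytic first integral of $g$. We use two such first integrals.

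The first one, $\phi$, is chosen so that $\beta:=g(f\phi)=-[f,g]\phi$ equals $1$ at $\bar x$. Let $q(t)$ be the quadratic polynomial for which the functions
\[
y=\phi(x)-q(t),\qquad s=f\phi(x)-q'(t),\qquad\alpha=f(f\phi)(x)-q''
\]
vanish at $(0,\bar x)$. For controls $u=\bar u+we$ on the edge we have
\begin{equation}\label{eq:chain}
y'=s,\qquad s'=\alpha+\beta w.
\end{equation}
For the second one, take a linear form $h$ on $\R^m$ such that $h(u-\bar u)\ge0$ on $U$, with equality exactly on the edge ($h=0$ if $m=1$). Since $b(\bar x)$ is injective and $h(e)=0$, there is a first integral $V$ of $g$ with $dV(\bar x)b(\bar x)=h$. The function
\[
P(x,u)=dV(x)\,b(x)(u-\bar u)
\]
vanishes identically in $x$ when $u$ is on the edge. On a small closed ball $W\subset\Omega$ about $\bar x$ we have
\begin{equation}\label{eq:bounds}
|\alpha|\le\tfrac14,\qquad|\beta-1|\le\tfrac14,\qquad P(x,u)\ge\tfrac12h(u-\bar u)\quad(u\in U);
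\end{equation}
the last inequality only needs to be checked at the vertices.

Let $T$ be so small that all trajectories starting near $\bar x$ stay in the interior of $W$ up to time $T$. On $[0,T]\times W$ define
\[
Q=y^2+\frac{s^4}{36},\qquad\ell=Q+V-(T-t)\,fV+C_0,
\]
where the constant $C_0$ makes $\ell$ non-negative. Extend $\ell$ by composing it with the nearest-point projection onto $[0,T]\times W$. Then (H2) holds. Along any trajectory,
\[
\ell=Q+(T-t)P-\frac{d}{dt}\big[(T-t)V\big]+C_0 .
\]
So the cost differs from $\int_0^T[Q+(T-t)P]\,dt$ by a quantity independent of the control. Optimal controls exist, by weak$^\star$ compactness of the controls and uniform convergence of the corresponding trajectories.

\emph{Step 2: arrival in finite time.} Fix an optimal pair. Write $\rho(t)=\rho(y(t),s(t))$ and
\[
E(t)=\int_t^T\big[Q+(T-\theta)P\big]\,d\theta.
\]
By \eqref{eq:chain} and \eqref{eq:bounds}, any acceleration $\eta''$ with $|\eta''|\le\frac12$ is produced by the admissible feedback $w=(\eta''-\alpha)/\beta$. Lemma~\ref{lem:steer} and optimality give $E(t)\le C\rho(t)^5$. On the other hand,
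\[
-E'\ge Q\ge\rho^4/36\ge cE^{4/5}.
\]
Thus $E^{1/5}$ decreases at a definite rate as long as it is positive, and its first zero $t_*$ satisfies $t_*\le C\rho(0)$. Let $O$ be the set of $x_0$ with $\phi(x_0)\ne\phi(\bar x)$ in a sufficiently small open neighborhood of $\bar x$. For $x_0\in O$ we get $0<t_*<T$ and $\rho>0$ on $[0,t_*)$. On $[t_*,T]$ we have $y=s=0$, and $u$ lies on the edge a.e.

\emph{Step 3: the costate.} By Pontryagin's principle~\cite{Vin} there is a row vector $p(t)$ with
\[
p'=-p\,Df_u-\partial_xQ-(T-t)\,\partial_xP,\qquad p(T)=0,
\]
such that $u(t)$ minimizes $v\mapsto p\,b\,(v-\bar u)+(T-t)P(x,v)$ over $U$ for a.e.\ $t$. The forcing terms vanish on $[t_*,T]$, so $p(t_*)=0$. For $t$ near $t_*$, the minimized function is zero at $\bar u$ and, by~\eqref{eq:bounds}, positive at all vertices off the edge. Hence $u=\bar u+we$ near $t_*$, with $w=-\sgn\sigma$ wherever $\sigma:=p\,g\ne0$.

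In this neighborhood, $(pY)'=p\,[f_u,Y]-YQ$ for every smooth field $Y(x)$. With $\chi=p\,[f,g]$ we obtain, for $t<t_*$ close to $t_*$,
\begin{equation}\label{eq:sigma}
\sigma'=\chi-\tfrac19\beta s^3,\qquad\chi'=2\beta y+O(|p|+|s|^3),\qquad|p(t)|\le C\int_t^{t_*}(|y|+|s|^3).
\end{equation}

\emph{Step 4: there is no left limit.} Suppose that $u$ has an essential left limit at $t_*$. Then $s'=\alpha+\beta w$ has an essential left limit $\kappa$, with $|\kappa|\le\frac32$.

Assume first that $\kappa\ne0$, and put $\theta=t-t_*$ and $\beta_*=\beta(x(t_*))$. Then $s\sim\kappa\theta$ and $y\sim\kappa\theta^2/2$ as $\theta\uparrow0$. From \eqref{eq:sigma} we get, in turn, $p=O(|\theta|^3)$, $\chi\sim\beta_*\kappa\theta^3/3$ and
\[
\sigma\sim\frac{\beta_*\,\kappa\,(3-\kappa^2)}{36}\,\theta^4 .
\]
So $w=-\sgn\kappa$ just before $t_*$. By~\eqref{eq:bounds}, the sign of $s'$ is then opposite to that of $\kappa$, a contradiction.

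Assume now that $\kappa=0$. The limit of $w$ has modulus at most $\frac13$, so $\sigma=0$ just before $t_*$. Then $\chi=\beta s^3/9$, so $\chi'=O(s^2)$, and \eqref{eq:sigma} gives $|y|\le C(s^2+|p|)$. Let $\bar y(t)$ and $\bar s(t)$ be the maxima of $|y|$ and $|s|$ on $[t,t_*]$. On that interval $|p|\le C(t_*-t)(\bar y+\bar s^3)$. Hence, for $t$ close to $t_*$,
\[
\bar y(t)\le C\,\bar s(t)^2,
\]
and $\bar s(t)>0$ because $\rho(t)>0$. Given $\eps>0$, take $t$ so close to $t_*$ that $|s'|\le\eps$ a.e.\ on $[t,t_*]$. Between a point where $|s|=\bar s$ and the next zero of $s$, the function $y$ changes by at least $\bar s^2/(2\eps)$. Therefore $\bar s^2/(2\eps)\le2C\bar s^2$, which is false for small $\eps$.
\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Switched linear systems}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
We may assume that $\cP$ is not a point. Parametrize its affine hull as $A(u)=B_0+\sum_{j=1}^mu_jB_j$, with $B_1,\dots,B_m$ linearly independent. On $\Omega=GL_n(\R)$ the fields $f_u(\Phi)=A(u)\Phi$ satisfy (H1), and $[f_v,f_w](\Phi)=-[A(v),A(w)]\Phi$. So \eqref{eq:E} is exactly the condition in (1). Part (2) follows from Theorem~\ref{thm:nec}. For part (1), apply Theorem~\ref{thm:suff} with $\Phi(0)=I$, the cost $\ell(t,\Phi x_0)$ and the constraint $\Phi x_0\in X$. An arcwise optimal pair for $x$ lifts to an arcwise optimal pair for $\Phi$, since every competitor for $\Phi$ projects to a competitor for $x$.
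\end{proof}

The matrices~\eqref{eq:matrices} are chosen so that, up to a total derivative, the cost $|x|^2$ begins with terms of order four in the gauge $\rho$, as in Fuller's problem.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: the matrices.} The matrices $M_i$ are Hurwitz. The only non-zero entry of $[M_1,M_2]$ is $-2$, in position $(3,1)$, and this matrix commutes with $M_1$ and $M_2$. These properties pass to $A_1$ and $A_2$. Moreover,
\[
G^{1/2}\cS(A_1-A_2)G^{1/2}=\cS\big(G(M_1-M_2)\big)=\begin{pmatrix}2&-1&0\\-1&1&2\\0&2&K\end{pmatrix}
\]
has leading minors $2$, $1$ and $K-8$, so it is positive definite. Optimal controls exist for every $T\le\infty$, by weak$^\star$ compactness and Fatou's lemma.

\emph{Step 2: reduction to a double integrator.} Let $O$ consist of the non-zero multiples of the vectors $G^{1/2}(1,s_0,y_0)^\top$ with $0<\rho_0:=\rho(y_0,s_0)<\eps_0$, where $\eps_0\le\frac1{10}$ will be chosen below. This set is open. By homogeneity we may take $x_0=G^{1/2}(1,s_0,y_0)^\top$. Put $w=2u-1\in[-1,1]$ and solve
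\[
y'=s,\qquad s'=w,\qquad(y,s)(0)=(y_0,s_0).
\]
Direct differentiation shows that $x(t)=e^{(s-s_0)/2-t}\,G^{1/2}(1,s,y)^\top$. Hence
\[
e^{s_0}|x|^2=e^{s-2t}\big(6-4s+s^2-4y+4ys+Ky^2\big)=e^{-2t}\big(6+2s-4y+\Lambda(y,s)\big),
\]
where
\begin{gather*}
\Lambda(y,s)=Ke^sy^2+4yN(s)+R(s),\\
N(s)=1-e^s(1-s),\qquad R(s)=e^s(s^2-4s+6)-6-2s.
\end{gather*}
Here $N'=se^s$, $R''=s^2e^s$ and $N(0)=R(0)=R'(0)=0$. So $N$ and $R$ are positive for $s\ne0$. Since $e^{-2t}(2s-4y)=(2e^{-2t}y)'$, problem~\eqref{eq:sw} amounts to minimizing
\begin{equation}\label{eq:reduced}
\int_0^Te^{-2t}\Lambda(y,s)\,dt+2e^{-2T}y(T).
\end{equation}
We always have $|s|\le1+t$ and $|y|\le(1+t)^2$. Thus for $T=\infty$ the integral converges absolutely and the last term is absent. Near the origin,
\begin{equation}\label{eq:Lambda}
\Lambda=Ky^2+2ys^2+\tfrac1{12}s^4+O(\rho^5),\qquad\text{so that}\qquad c\rho^4\le\Lambda\le C\rho^4,
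\end{equation}
because $K>12$.

\emph{Step 3: optimal trajectories stay small on $[0,1]$.} We claim that every trajectory satisfies
\begin{equation}\label{eq:coercive}
\int_0^Te^{-2t}\Lambda\,dt\ge\frac12\int_0^Te^{-2t}\big(Ke^sy^2+R(s)\big)\,dt.
\end{equation}
We have $4|y|N\le\frac K2e^sy^2+\frac8Ke^{-s}N^2$. Put $\Theta(s)=\frac8K\max\{e^{-s}-e^2,0\}$. Since $\Theta\ge0$ and $\Theta(s_0)=0$, it suffices to prove that
\begin{equation}\label{eq:Theta}
\frac R2-\frac8Ke^{-s}N^2\ge e^{2t}\frac d{dt}\big(e^{-2t}\Theta(s)\big)\qquad\text{a.e.}
\end{equation}
On the set of times where $s\ge-2$, the right-hand side vanishes a.e. For these values of $s$, Taylor's formula for $e^{-2s}$ gives
\[
\frac{d^2}{ds^2}\big(e^{-s}N^2\big)=e^s\big(s^2+e^{-2s}-1+2s\big)\le(1+2e^4)\,s^2e^s\le111\,R''.
\]
Integrating twice from $0$, we get $e^{-s}N^2\le111R$, which implies~\eqref{eq:Theta}.

Where $s<-2$, the right-hand side of \eqref{eq:Theta} is at most $\frac8K(2e^2-e^{-s})$. There $0<N<1$ and $R\ge R(-2)=18e^{-2}-2>0.4$. As $16e^2/K<0.2$, inequality~\eqref{eq:Theta} holds again. This proves~\eqref{eq:coercive}.

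Now let $T\ge1$ and fix an optimal trajectory. Comparing it in \eqref{eq:reduced} with the trajectory of Lemma~\ref{lem:steer} and using~\eqref{eq:coercive}, we find
\[
\int_0^1\big(Ke^sy^2+R(s)\big)\,dt\le C\rho_0^5+C(1+T)^2e^{-2T},
\]
without the last term if $T=\infty$. On $[0,1]$ the functions $y$ and $s$ are uniformly bounded and uniformly Lipschitz, and the integrand vanishes only at the origin. Hence, for any $\eps>0$, we can choose $\eps_0$ and $T_0$ so that every optimal trajectory with $T\ge T_0$ satisfies
\[
\rho(t):=\rho(y(t),s(t))\le\eps\qquad(0\le t\le1).
\]
We take $\eps$ small enough for the estimates below, whose constants do not depend on it.

\emph{Step 4: arrival at the origin.} On each subinterval of $[0,1]$ the trajectory minimizes $\int e^{-2t}\Lambda$ with fixed endpoints. For $0\le t\le\frac14$ put $E(t)=\int_t^{1-t}e^{-2\theta}\Lambda\,d\theta$. Lemma~\ref{lem:steer} and its time reversal provide a competitor that goes to the origin, waits there, and leaves for the required endpoint. Together with \eqref{eq:Lambda} this gives
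\[
E(t)\le C\big(\rho(t)^5+\rho(1-t)^5\big),\qquad-E'(t)\ge c\big(\rho(t)^4+\rho(1-t)^4\big).
\]
So $-E'\ge cE^{4/5}$ and $E(0)\le C\eps^5$, whence $E(\frac14)=0$. Let $t_*\in(0,\frac14]$ be the first zero of $\rho$. Since $\rho(\frac34)=0$ and waiting at the origin costs nothing, we have $\rho=0$ on $[t_*,\frac34]$. This proves (2).

\emph{Step 5: the switching times.} Apply Pontryagin's principle on $[0,\frac34]$ with fixed endpoints. There are $p_0\ge0$ and functions $p_1,p_2$, not all zero, with
\[
p_1'=-p_0e^{-2t}\Lambda_y,\qquad p_2'=-p_1-p_0e^{-2t}\Lambda_s,\qquad p_2w=-|p_2|.
\]
On $[t_*,\frac34]$ we have $w=0$, hence $p_2=0$ and then $p_1=0$. So we may take $p_0=1$. The function $H=e^{-2t}\Lambda+p_1s-|p_2|$ satisfies $H'=-2e^{-2t}\Lambda$ a.e.\ and $H(t_*)=0$. Therefore $H>0$ on $[0,t_*)$.

The function $p_2'$ is Lipschitz, and a.e.
\[
e^{2t}p_2''=\Lambda_y+2\Lambda_s-s\Lambda_{sy}-w\Lambda_{ss}=2Ky-2s^2-(4y+s^2)w+O(\rho^3).
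\]
If $s^2<1000|y|$, then $|2s^2+(4y+s^2)w|\le3004|y|$ and $\rho^3\le1000\,\eps|y|$. Since $2K=20000$, it follows that
\begin{equation}\label{eq:convex}
\sgn p_2''=\sgn y\qquad\text{a.e.\ on }\{s^2<1000|y|\}.
\end{equation}

Suppose that $p_2=p_2'=0$ at some $\bar t<t_*$. At that time $p_1=-e^{-2t}\Lambda_s$, so
\[
0<e^{2t}H=\Lambda-s\Lambda_s=Ky^2-2ys^2-\tfrac14s^4+O(\rho^5).
\]
If $s^2\ge1000|y|$, the right-hand side is at most $(0.01+0.002-0.25)s^4+O(|s|^5)\le0$, which is impossible. Hence $s^2<1000|y|$ near $\bar t$, and by \eqref{eq:convex} the function $p_2$ is strictly convex or strictly concave there. Thus all zeros of $p_2$ in $[0,t_*)$ are isolated. The control is bang-bang on $[0,t_*)$, and its switching times can accumulate only at $t_*$.

If there were finitely many of them, $w$ would equal a constant $\kappa\in\{-1,1\}$ just before $t_*$. There $y=\kappa(t-t_*)^2/2$ and $s^2=2|y|$. By \eqref{eq:convex} and $p_2(t_*)=p_2'(t_*)=0$, the function $p_2$ would have the sign of $\kappa$ just before $t_*$. This forces $w=-\kappa$, a contradiction, and (1) is proved.
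\end{proof}

\subsection{SIR models}
The epidemic examples of \cite[Section 8.2]{DF} concern the system
\[
s'=-\beta si-vs,\qquad i'=\beta si-\gamma i,
\]
with $\beta,\gamma>0$. The control is either the transmission rate $\beta$, with $v=0$, or the vaccination rate $v$, with $\beta$ fixed. Take $\Omega=\{s>0,\ i>0,\ s+i<1\}$. In the first case $a=(0,-\gamma i)$, $b=si\,(-1,1)$ and $[a,b]=-\gamma b+(0,\gamma si)$. In the second case $b=(-s,0)$, and the second component of $[a,b]$ is $\beta si$.

In both cases \eqref{eq:E} fails at every point. The finite patterns described in~\cite{DF} therefore depend on the costs used there. By Theorem~\ref{thm:nec}, other costs $\ell(t,s,i)$ exclude piecewise continuous optimal policies on a short horizon, even without a capacity constraint.

\subsection{Shortest paths for polyhedral norms}
Let $\|\cdot\|$ be a polyhedral norm on $\R^n$, let $X\subset\R^n$ be closed and subanalytic, and let $\ell:\R^n\to(0,\infty)$ be continuous and subanalytic. If two points are joined by a shortest path in $X$ for the length $\int\ell(x)\|x'\|\,dt$, then they are joined by a piecewise analytic shortest path.

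Indeed, parametrize the given path so that $\|x'\|=1$. For any curve with $\|x'\|\le1$, the length is at most $\int\ell(x)\,dt$. So the given path is arcwise optimal for the system $x'=u$, $\|u\|\le1$, and its replacement from Theorem~\ref{thm:suff} is again shortest. The forced chattering of polyhedral Finsler geodesics found in~\cite{LZ} thus cannot occur for conformally flat metrics of this kind, even in the presence of subanalytic obstacles.

\section{Conclusions}
The one-switch theorem of~\cite{DF} does not survive the passage from commuting matrices to matrices with a central commutator, even if the single switch is replaced by any finite number of arcs. Under (H1) and (H2), the edge condition is the exact weakening of commutativity that guarantees finite patterns for all costs and state constraints. Theorem~\ref{thm:suff} gives no estimate of the number of pieces. A bound independent of the horizon, as required in~\cite{DF} to pass a fixed pattern to the limit, needs further hypotheses.

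\appendix
\section{Globally subanalytic sets}\label{app}

A set or map is called \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an}$, that is, globally subanalytic. This class contains the semialgebraic sets, the compact subanalytic sets, and the restrictions of analytic maps to compact definable subsets of their domains. It is closed under Boolean operations, products and projections. Hence closures, limits, derivatives, suprema and semicontinuous envelopes of definable objects are definable. Extended real values are handled by a semialgebraic homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. We use the following standard results; see~\cite{vdD,vdDM}.

\begin{itemize}
\item[(O1)] \emph{Monotonicity.} The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is analytic and its derivative has constant sign, possibly zero. In particular, bounded definable functions have one-sided limits. A non-negative definable function tending to $0$ as $t\downarrow0$ either vanishes or has positive derivative for all small $t>0$.

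\item[(O2)] \emph{Choice and curve selection.} A definable family of non-empty sets has a definable selection. If $Y$ is definable and $z\in\overline Y$, there is a continuous definable curve $\gamma:(0,1)\to Y$ with $\gamma(t)\to z$ as $t\downarrow0$.

\item[(O3)] \emph{Cell decomposition.} Given finitely many definable subsets of $\R^k$ and definable functions on them, there is a finite partition of $\R^k$ into definable cells such that each given set is a union of cells and each given function is $C^1$ on the cells in its domain. A $d$-cell is a submanifold homeomorphic to $\R^d$. In the plane, the cells lying over an open interval are the graphs of finitely many ordered continuous functions and the bands that these delimit. Consequently, in a finite definable partition of a box $J\times(0,\eps_0)$, one member contains a box $J'\times(0,\eps_1)$, with $J'$ a non-empty open interval.

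\item[(O4)] \emph{Dimension.} For a non-empty definable set $Y$ we have $\dim(\overline Y\setminus Y)<\dim Y$, and so $\dim\overline Y=\dim Y$. A definable function on $Y$ has only finitely many level sets of dimension $\dim Y$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{DF} M. Della Rossa and L. Freddi, \emph{Pattern-preserving optimal control problems with increasing time horizon}, arXiv:2506.09970, 2025.

\bibitem{DFA} M. Della Rossa, L. Freddi and T. Alves Lima, \emph{Pattern preservation in finite to infinite-horizon optimal control problems for dissipative systems}, arXiv:2602.14944, 2026.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.

\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

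\bibitem{Ful} A. T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics Control 15 (1963), 63--71.

\bibitem{Gur} L. Gurvits, \emph{Stability of discrete linear inclusion}, Linear Algebra Appl. 231 (1995), 47--85.

\bibitem{Kup} I. A. K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{Lib} D. Liberzon, \emph{Commutation relations and stability of switched systems: a personal history}, arXiv:2304.11155, 2023.

\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin, \emph{Finsler and sub-Finsler geodesics with chattering}, arXiv:2505.24474, 2025.

\bibitem{Mar} M. Margaliot, \emph{A counterexample to a conjecture of Gurvits on switched systems}, IEEE Trans. Automat. Control 52 (2007), 1123--1126.

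\bibitem{MP} J. P. McDanell and W. F. Powers, \emph{Necessary conditions for joining optimal singular and nonsingular subarcs}, SIAM J. Control 9 (1971), 161--173.

\bibitem{Pul} M. C. Pullan, \emph{Forms of optimal solutions for separated continuous linear programs}, SIAM J. Control Optim. 33 (1995), 1952--1977.

\bibitem{RBSS} R. Robin, U. Boscain, M. Sigalotti and D. Sugny, \emph{Chattering phenomenon in quantum optimal control}, arXiv:2206.13868, 2022.

\bibitem{Sus} H. J. Sussmann, \emph{The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case}, SIAM J. Control Optim. 25 (1987), 868--904.

\bibitem{Vin} R. Vinter, \emph{Optimal Control}, Birkh\"auser, 2010.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
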